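# Hit Rates of Trimmed Opinion Pools in Finite Crowds of Normal Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an average probability forecast covers the outcome too often, a common remedy is to trim the extreme forecasts. Grushka-Cockayne, Jose, and Lichtendahl (2017) proved that trimming lowers hit rates in a normal-normal model, in the limit of an infinitely large crowd. We establish this ordering exactly, and strictly, for finite crowds in the same model. If forecasters are precise or overconfident, then for every crowd size and every degree of overfitting, each additional trimmed pair lowers the hit rate of every central prediction interval with nominal coverage of at least 50%. For any other fixed confidence level or central interval, every trimming step lowers the hit rate once the crowd exceeds a finite size. In both cases, the hit rates of the mean and median probability forecasts determine whether trimming can calibrate an interval.

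**Keywords:** wisdom of crowds • linear opinion pool • trimmed opinion pool • hit rate • calibration • order statistics

## 1. Introduction

A firm that collects probability forecasts often hears from only a handful of experts. It may average their distribution functions to form the linear opinion pool. If the pool's prediction intervals cover the outcome too often, the firm may discard the highest and lowest values before averaging. This is the trimmed opinion pool of Jose et al. (2014). The question we study is whether each additional pair discarded really does lower an interval's coverage, or hit rate.

The closest answer is due to Grushka-Cockayne et al. (2017), hereafter GJL. In their normal-normal model, forecasters may overweight their private samples and overstate their precision. Their Proposition 6 orders hit rates in an infinite crowd. An individual has the lowest hit rate, the median forecast comes next, and the hit rate then rises as trimming falls to zero. Their proof works because the limiting pools are symmetric about a common center, so that their prediction intervals are nested.

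In a finite crowd, the intervals need not be nested. Trimming moves an interval as well as changing its width, and it can turn a miss into a hit. Nor does the limit settle the effect of one trimming step in a large crowd, because adjacent pools have the same limit.

Existing results for finite crowds make other comparisons. Hora (2004) and Gneiting and Ranjan (2013) show that linear pooling of calibrated forecasts produces miscalibration. Jose et al. (2014) study how trimming changes a pool's variance. Hora et al. (2013) find that the median is better calibrated than the mean when experts are independent and well calibrated. Lichtendahl et al. (2013) and Taylor and Meng (2023) compare probability averaging with quantile and angular averaging, obtaining nested intervals for two forecasts or for symmetrically placed forecasts. To our knowledge, the hit rates of successive trimmed pools have not been ordered in a finite crowd.

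Our main result, Proposition 5, provides this ordering in GJL's normal-normal model, with strict inequalities. It holds for every crowd size when forecasters are precise or overconfident and nominal coverage is at least 50%. Thus, it covers the 50% intervals featured by GJL and the customary 80%, 90%, and 95% intervals. Without these two restrictions, it holds for all crowds above a size that depends on the parameters and the interval. GJL's ordering follows in the limit.

The proof expresses the effect of one trimming step as an average over configurations of the retained forecasts. Some configurations contribute with the wrong sign. We bound each contribution below by a sum of terms that involve one forecaster at a time. This reduces a problem whose dimension grows with the crowd to an inequality between one-dimensional normal integrals.

## 2. Theoretical Forecasting Environment

Let $\Phi$ and $\phi$ denote the standard normal cumulative distribution function (cdf) and density. Let $\phi_s$ denote the normal density with mean zero and standard deviation $s$.

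### 2.1. The Normal-Normal Information Structure

We adopt GJL's environment. An unknown $\mu$ is normal with mean $\mu_0$ and precision $m\lambda$, where $m,\lambda>0$. Given $\mu$, all data points and the outcome $y$ are independent and normal with mean $\mu$ and precision $\lambda$. Each of $k\ge2$ forecasters sees her own $n\ge1$ data points, with average $\bar y_i$. She reports the cdf
$$F_i(t)=\Phi\big(\sqrt{\lambda'}\,(t-\mu_i')\big),\qquad \mu_i'=(1-w')\mu_0+w'\bar y_i,$$
where $w',\lambda'>0$.

**Definition 1 (Overfitting and Overconfidence).** Let $\lambda_B=\lambda(m+n)/(m+n+1)$ be the Bayesian predictive precision. Following GJL, forecasts are *overfit* if $w'>n/(m+n)$. They are *overconfident*, *precise*, or *underconfident* as $\lambda'$ is above, equal to, or below $\lambda_B$.

The standardized error $\sqrt{\lambda'}(y-\mu_i')$ is the sum of a common error $Z=\sqrt{\lambda'}(y-(1-w')\mu_0-w'\mu)$ and a private error $X_i=\sqrt{\lambda'}\,w'(\mu-\bar y_i)$. These errors are independent and normal with mean zero. Their variances are, respectively,
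$$\sigma^2=\frac{\lambda'}{\lambda}\Big(1+\frac{(1-w')^2}{m}\Big),\qquad \delta^2=\frac{\lambda'}{\lambda}\,\frac{w'^2}{n}.$$
Our result for all crowd sizes uses the following condition. We impose it only where stated.

**Assumption 1 (Limited Underconfidence).** $3\sigma^2+\delta^2\ge2$.

All precise or overconfident forecasters satisfy Assumption 1, whatever $w'$ is. Indeed, $(1-w')^2/m+w'^2/n\ge1/(m+n)$ gives $\sigma^2+\delta^2\ge\lambda'/\lambda_B$, and $m+n>1$ gives $2\sigma^2>\lambda'/\lambda_B$. The assumption also holds throughout GJL's bracketing region, because the limiting median forecast has too low a hit rate exactly when $\sigma>1$.

### 2.2. Trimmed Opinion Pools and Their Hit Rates

For $j=0,\dots,J$, where $J=\lfloor(k-1)/2\rfloor$, the trimmed opinion pool is
$$\hat F_j(t)=\frac1{k-2j}\sum_{i=j+1}^{k-j}F_{(i)}(t),$$
where $F_{(1)}(t)\le\dots\le F_{(k)}(t)$ are the ordered cdf values. The linear opinion pool is $\hat F_0$, and the median probability forecast is $\hat F_J$.

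Throughout, $0<u<\frac12$ and $z=-\Phi^{-1}(u)>0$. The *hit rate* of the central interval with nominal coverage $1-2u$ is
$$H_j(u)=\Pr\big(u\le\hat F_j(y)\le1-u\big).$$
We write $H_{\rm ind}(u)$ for an individual's hit rate. The next example shows why hit rates cannot be compared outcome by outcome.

**Example 1.** Let $k=3$ and $\lambda'=1$, and suppose the reported means are 0, 0, and 2. The linear pool's 50% interval is about $[-0.33,1.63]$, and the median forecast's is about $[-0.67,0.67]$. At $y=-0.5$, trimming turns a miss into a hit. □

The easiest comparison is between an individual and the median forecast. It reflects the familiar concentration of the sample median (see, e.g., Malinovsky and Rinott 2009). All proofs appear in the appendix.

**Proposition 1.** *For all parameter values, $k\ge2$, and $0<u<\frac12$, we have $H_{\rm ind}(u)<H_J(u)$.*

## 3. Trimming in a Finite Crowd

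### 3.1. The Effect of Trimming One More Pair

Fix $j<J$, and let $N=k-2j\ge3$ be the number of retained forecasts. Write the $N$ middle private errors as $x_l-\zeta$ for $l=1,\dots,N$, where $-\zeta$ is their midrange. The endpoints are $x_1=-h$ and $x_N=h$. The interior points $x_2,\dots,x_{N-1}\in[-h,h]$ are listed in random order.

We call $x$ the *shape* of the retained crowd and write $\bar x=\sum_lx_l/N$. With $\rho=\zeta-Z$, the retained cdf values at $y$ are $\Phi(x_l-\rho)$. By the usual formula for order statistics, the densities of $(x,\zeta)$ and $(x,\rho)$ are proportional to
$$L_x(\zeta)=\omega_h(\zeta)\prod_{l=1}^N\phi_\delta(x_l-\zeta)\quad\text{and}\quad g_x(\rho)=\int\phi_\sigma(\rho-\zeta)L_x(\zeta)\,d\zeta,\tag{1}$$
where $\omega_h(\zeta)=[\Phi((\zeta-h)/\delta)\,\Phi((-\zeta-h)/\delta)]^j$.

We move between adjacent pools by varying the weight $\theta$ on the endpoints. Define
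$$Q(\rho)=\frac{\Phi(h-\rho)+\Phi(-h-\rho)}2,\qquad M(\rho)=\frac1{N-2}\sum_{l=2}^{N-1}\Phi(x_l-\rho),$$
and $T_\theta=\theta Q+(1-\theta)M$. Then $T_0(\rho)=\hat F_{j+1}(y)$ and $T_{2/N}(\rho)=\hat F_j(y)$. Let $r=r(x,\theta)$ be the unique solution of $T_\theta(r)=u$, and put $f=-T_\theta'$.

**Proposition 2.** *For all parameter values and $0<u<\frac12$,*
$$H_j(u)-H_{j+1}(u)=2\int_0^{2/N}E[\phi_\sigma(r-\zeta)\,\dot r]\,d\theta,\qquad \dot r=\frac{\partial r}{\partial\theta}=\frac{Q(r)-M(r)}{f(r)}.\tag{2}$$
*Moreover, $\dot r$ is bounded below by a constant that depends only on $u$.*

The quantity $\dot r$ is the speed at which the interval's lower end moves outward as the extreme pair regains weight. It is negative for the shape in Example 1, so we must show that favorable shapes prevail on average. When only three forecasts remain, a reflection argument does this directly.

**Proposition 3.** *If $k-2j=3$, then $H_{j+1}(u)<H_j(u)$ for all parameter values and $0<u<\frac12$.*

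### 3.2. Bounding the Average Effect

For $N\ge4$, we evaluate all shapes with the same $h$ at a common reference point. Let $r_*$ solve $Q(r_*)=u$. At $r_*$, the endpoints' cdf values are $u-\Delta$ and $u+\Delta$ for some $\Delta\in(0,u)$. Let
$$S=u-M(r_*)$$
be the amount by which the interior average falls short of the endpoint average.

We also use the Gaussian isoperimetric function $I(p)=\phi(\Phi^{-1}(p))$, with $I(0)=0$ (see Bobkov 1997). Define
$$\gamma(u,\Delta)=u-\frac{\int_{u-\Delta}^{u+\Delta}p\,I(p)^{-1/2}\,dp}{\int_{u-\Delta}^{u+\Delta}I(p)^{-1/2}\,dp},\qquad
\varepsilon(u,\Delta)=\frac2z\left(\sqrt{I(u)}-\sqrt{\frac{I(u-\Delta)+I(u+\Delta)}2}\right)^2 .$$

**Proposition 4.** *Let $0<u\le\frac14$, $N\ge4$, $h>0$, and $0\le\theta\le2/N$. Then the following statements hold:*

(a) *For every shape, $g_x(r)\,\dot r\ge g_x(r_*)\,\dot r$.*

(b) *For every shape, $I(u)\,\dot r\ge S-\varepsilon(u,\Delta)$.*

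(c) *Under Assumption 1, if the interior points have density proportional to $g_x(r_*)$ on $[-h,h]^{N-2}$, then the mean of $S$ is at least $\gamma(u,\Delta)$.*

(d) $\gamma(u,\Delta)>\varepsilon(u,\Delta)$.

Statements (a) and (b) replace the nonlinear speed $\dot r$ by the simple average $S$, at a cost of $\varepsilon$. Statements (c) and (d) show that the mean of $S$ more than covers this cost. Neither $\gamma$ nor $\varepsilon$ involves $k$ or $j$.

### 3.3. The Ordering of Hit Rates

We can now state our main result.

**Proposition 5.** *In the normal-normal information structure, the strict ordering*
$$H_{\rm ind}(u)<H_J(u)<H_{J-1}(u)<\dots<H_0(u)\tag{3}$$
*holds in each of the following cases:*

(a) *The crowd size $k\ge2$ is arbitrary, $0<u\le\frac14$, and Assumption 1 holds. This case includes all precise or overconfident forecasters, with any $w'>0$.*

(b) *The parameters and $u\in(0,\frac12)$ are arbitrary, and $k\ge k_0$, where $k_0$ is finite and depends only on $(u,\sigma,\delta)$.*

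Taking $j=\lfloor\alpha k\rfloor$ and letting $k\to\infty$ in (b), with the limiting pools from GJL's Proposition 3, recovers the ordering in their Proposition 6. Our result also extends their bracketing prescription to finite crowds.

**Corollary 1.** *In either case of Proposition 5, the following statements hold:*

(a) *If $H_0(u)\le1-2u$, every trimming step increases the calibration error $|H_j(u)-(1-2u)|$. If $H_J(u)\ge1-2u$, every step decreases it.*

(b) *Otherwise, exactly one $j^*$ satisfies $H_{j^*+1}(u)\le1-2u<H_{j^*}(u)$. The error strictly decreases up to $j^*$ and strictly increases from $j^*+1$ on. Some fixed mixture of $\hat F_{j^*}$ and $\hat F_{j^*+1}$ has hit rate exactly $1-2u$.*

**Example 2.** GJL's Example 5 sets $m=n=\lambda=w'=1$ and $\lambda'=4/3$. Here $\sigma^2=\delta^2=4/3$, so Assumption 1 holds. The ordering they display for the 50% interval in an infinite crowd therefore holds strictly for a panel of 5, 10, or 500 forecasters. The same is true for every wider central interval. □

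## 4. Conclusion

In the normal-normal model, trimming lowers hit rates in finite crowds even though the pools' intervals need not be nested. We prove this for every crowd size when nominal coverage is at least 50% and Assumption 1 holds, as it does for all precise or overconfident forecasters. A firm in this setting can trim one pair at a time, knowing that the true hit rate moves in one direction.

For narrower intervals, or when Assumption 1 fails, we prove the full ordering only for $k\le3$ (Propositions 1 and 3) and for $k\ge k_0$. Our argument does not give a numerical value of $k_0$. Whether the ordering holds at the intermediate crowd sizes in these cases remains open, and we do not treat nonnormal information structures.

## Appendix

We use two elementary facts.

**(F1)** For $\rho>0$, the sum $\Phi(t-\rho)+\Phi(-t-\rho)$ is strictly increasing in $t\ge0$. Its derivative is $\phi(t-\rho)-\phi(t+\rho)$.

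**(F2)** We have $I'=-\Phi^{-1}$ and $I''=-1/I$. Hence $I$ is concave and $I(p)/p$ is decreasing. On $(0,\frac12]$, $I$ is increasing and $I'$ is convex. Therefore $I(p+t)-I(p-t)\ge2tI'(p)$ for $0\le t<p\le\frac14$.

The average $T_\theta$ puts weight $\theta/2$ on each endpoint and $(1-\theta)/(N-2)$ on each interior point. With these weights, the values $p_l=\Phi(x_l-r)$ have mean $u$, and the values $I(p_l)$ have mean $f(r)$. Let $\tilde x$ be the weighted mean of the $x_l$. Because $1-\theta\ge(N-2)/N$,
$$\max(\bar x,0)\le\max(\tilde x,0).\tag{4}$$

Write $-x$ for the shape whose interior points have their signs reversed. By (1), $g_{-x}(\rho)=g_x(-\rho)$. The factor $\omega_h$ is even and log-concave, so it is nonincreasing in $|\zeta|$. The next lemma uses the classical pairing argument for peakedness comparisons (cf. Birnbaum 1948).

**Lemma 1.** *If $c\ge\max(\bar x,0)$ and $t>0$, then $g_x(c-t)\ge g_x(c+t)$. The inequality is strict if also $c>\bar x$.*

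**Proof.** As a function of $\zeta$, $L_x$ is proportional to $\omega_h(\zeta)\exp(-N(\zeta-\bar x)^2/(2\delta^2))$. Hence $L_x(c-s)\ge L_x(c+s)$ for $s>0$, strictly if $c>\bar x$. The claim follows from
$$g_x(c-t)-g_x(c+t)=\int_0^\infty[\phi_\sigma(s-t)-\phi_\sigma(s+t)]\,[L_x(c-s)-L_x(c+s)]\,ds.\qquad\square$$

**Proof of Proposition 1.** At $j=J$, one or two private errors are retained. Write them as $-\zeta\pm h$, with $h=0$ when there is one. Then $\hat F_J(y)=Q(\zeta-Z)$. By (F1), $Q(z)\ge u$ and $Q(-z)\le1-u$. Thus $H_J(u)\ge\Pr(|\zeta-Z|\le z)$.

Formula (1) also applies with $N=1$ or $2$. It shows that, given $h$, the density of $\zeta$ is $\phi_\delta(\zeta)$ times an even function that strictly decreases in $|\zeta|$. So $|\zeta|$ is strictly stochastically smaller than $|X_1|$. Because $\Pr(|t-Z|\le z)$ strictly decreases in $|t|$, we obtain $H_J(u)>\Pr(|X_1+Z|\le z)=H_{\rm ind}(u)$. □

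**Proof of Proposition 2.** Implicit differentiation gives the formula for $\dot r$. If $\dot r<0$, then $Q(r)<u$, so every $p_l$ is below $2u$. By (F2), $I(p_l)\ge p_lI(2u)/(2u)$, and hence $f(r)\ge I(2u)/2$. Therefore $\dot r\ge-2/I(2u)$ for every shape.

The random variable $T_\theta(\rho)$ has no atoms and is symmetric about $\frac12$. It is below $u$ exactly when $Z<\zeta-r$. Hence
$$\Pr(u\le T_\theta(\rho)\le1-u)=2E[\Phi((r-\zeta)/\sigma)]-1.\tag{5}$$
Apply the fundamental theorem of calculus in $\theta$ inside the expectation. The lower bound on $\dot r$ allows us to exchange the integrals, which gives (2). □

**Proof of Proposition 3.** Let $v_l=x_l-\rho$, and define the events
$$\mathcal A=\Big\{\tfrac13\textstyle\sum_l\Phi(v_l)<u<\Phi(v_2)\Big\},\qquad\mathcal B=\Big\{\Phi(v_2)<u<\tfrac13\textstyle\sum_l\Phi(v_l)\Big\}.$$
By symmetry, $H_j(u)-H_{j+1}(u)=2[\Pr(\mathcal B)-\Pr(\mathcal A)]$. By (F1), $\Phi(-2z-v)\ge2u-\Phi(v)$ for all $v$. The reflection $v_l\mapsto-2z-v_l$, followed by reordering, therefore maps $\mathcal A$ into $\mathcal B$. It is one-to-one and preserves volume. Since $\mathcal A$ is nonempty and open, it suffices to show that the reflection strictly raises the density there.

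Let $B(t)=u-\Phi(-z-t)$ for $t\ge0$. This function is increasing and concave with $B(0)=0$, and so it is subadditive. By (F1), $\Phi(-z+t)-u\ge B(t)$. On $\mathcal A$ we have $v_1<-z<v_2\le v_3$, and
$$B(-z-v_1)>B(v_2+z)+B(v_3+z)\ge B(v_2+v_3+2z).$$
Thus $v_1+v_2+v_3<-3z$. Because $v_2>-z$, also $v_1+v_3<-2z$. Together these inequalities say that $\rho-z>\max(\bar x,0)$.

The reflection sends $(x,\rho)$ to $(-x,2z-\rho)$. By Lemma 1 with $c=\rho-z$ and $t=z$,
$$g_{-x}(2z-\rho)=g_x(\rho-2z)>g_x(\rho).\qquad\square$$

**Proof of Proposition 4.** Because $\Phi(h-r_*)<2u\le\frac12$, we have $r_*>h$. Because $T_\theta(r_*)=u-(1-\theta)S$ and $Q(r)-u=(1-\theta)(Q(r)-M(r))$, the quantities $S$, $r_*-r$, and $\dot r$ have the same sign. Put
$$q=-Q',\qquad q_*=q(r_*)=\tfrac12[I(u-\Delta)+I(u+\Delta)],\qquad \kappa=q_*/I(u)\in(0,1).$$

*Statement (a).* Points with $x_l\ge r$ have $p_l\ge\frac12$, so their total weight is at most $2u\le\frac12$. It follows that $\tilde x\le(r+h)/2$. Also $r>-h$, since $u<\frac12$. By (4) and $r_*>h$, we have $(r+r_*)/2\ge\max(\bar x,0)$. Lemma 1 now shows that $g_x(r)\ge g_x(r_*)$ when $r<r_*$, and that the reverse holds when $r>r_*$. Multiplying by $\dot r$ proves (a).

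*Statement (b).* First suppose $S\ge0$. Put $d=r_*-r\ge0$ and $G=Q(r)-M(r)\ge0$. Jensen's inequality gives $f(r)\le I(u)$, so $I(u)\dot r\ge G$. Moreover,
$$G-S=[Q(r)-Q(r_*)]-[M(r)-M(r_*)].$$
Both $h-r_*$ and $-h-r_*$ are negative, so $q(r_*-t)\ge q_*e^{-t^2/2}$ for $t\ge0$. The first bracket is therefore at least $q_*\int_0^de^{-t^2/2}dt$.

Jensen's inequality also gives $-M'\le I(M)$, so $\Phi^{-1}(M)$ decreases at rate at most one. (This Lipschitz property is well known; see Bakry and Ledoux 1996.) Since $M(r)\le u$, the second bracket is at most
$$\int_0^d\phi\big(\Phi^{-1}(M(r))-t\big)\,dt\le\int_0^d\phi(z+t)\,dt=I(u)\int_0^de^{-zt-t^2/2}\,dt.$$
Consequently,
$$G-S\ge-I(u)\int_0^\infty(e^{-zt}-\kappa)_+\,dt=-\frac{I(u)}z(1-\kappa+\kappa\log\kappa).$$
With $a=\sqrt\kappa$, the inequality $-\log a\ge2(1-a)/(1+a)$ yields
$$2(1-a)^2-(1-\kappa+\kappa\log\kappa)\ge\frac{(1-a)^3}{1+a}\ge0.$$
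Because $\varepsilon=2I(u)(1-\sqrt\kappa)^2/z$, statement (b) holds in this case.

Now suppose $S<0$, so that $r>r_*$, and put $G=M(r)-Q(r)>0$. Let $\Delta(\rho)=[\Phi(h-\rho)-\Phi(-h-\rho)]/2$. For $x_l\in[-h,h]$, the ratio
$$\frac{\Phi(x_l-\rho)-\Phi(-h-\rho)}{2\Delta(\rho)}$$
is the cdf at $x_l$ of a unit-variance normal with mean $\rho$, truncated to $[-h,h]$. By the monotone likelihood ratio property, it is nonincreasing in $\rho$. Hence so is $(M(\rho)-Q(\rho))/\Delta(\rho)$. In addition,
$$\frac{\Delta(\rho)}{q(\rho)}=\int_0^he^{(h^2-t^2)/2}\,\frac{\cosh(\rho t)}{\cosh(\rho h)}\,dt$$
is decreasing for $\rho\ge0$. Both ratios are positive at $r$ and at $r_*$. Multiplying them gives $G/q(r)\le|S|/q_*$.

The chord of $I$ between $p_1$ and $p_N$ passes through $(Q(r),q(r))$. By (F2), its slope is at least $I'(Q(r))\ge z$. Concavity places each $I(p_l)$ on or above this chord. Since $\theta\le\frac12$,
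$$f(r)\ge q(r)+z(u-Q(r))=q(r)+z(1-\theta)G\ge q(r)+zG/2.$$
It follows that $|\dot r|\le|S|/Y$, where $Y=q_*+z|S|/2$. Finally, by the arithmetic-geometric mean inequality,
$$\frac{|S|}Y-\frac{|S|}{I(u)}=\frac2z\Big(1+\kappa-\frac{q_*}Y-\frac Y{I(u)}\Big)\le\frac2z(1-\sqrt\kappa)^2.$$
This proves (b).

*Statement (c).* The interior points are exchangeable. By (1), each has density on $[-h,h]$ proportional to
$$\int\phi_\sigma(r_*-\zeta)\,\phi_\delta(h-\zeta)\,\phi_\delta(h+\zeta)\,\phi_\delta(t-\zeta)\,\Omega(\zeta)\,d\zeta,$$
where $\Omega(\zeta)=\omega_h(\zeta)\big[\int_{-h}^h\phi_\delta(s-\zeta)\,ds\big]^{N-3}$ is even and nonincreasing in $|\zeta|$. With $A=1/\sigma^2+3/\delta^2$, this density is proportional to
$$\psi(t)=\exp\Big(-\frac{t^2}{2\delta^2}+K\Big(\frac t{\delta^2}+\frac{r_*}{\sigma^2}\Big)\Big),\qquad K(s)=\log\int e^{s\zeta-A\zeta^2/2}\,\Omega(\zeta)\,d\zeta.$$

The function $K$ is even. Its derivative $K'(s)$ is the mean of a normal distribution centered at $s/A$ and reweighted by $\Omega$. For $s,v\ge0$ we have $\Omega(s/A+v)\le\Omega(s/A-v)$. Thus $K'(s)\le s/A$ for $s\ge0$.

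Let $\beta=1/(3\sigma^2+\delta^2)$, so that $1/A=\beta\sigma^2\delta^2$. Assumption 1 says that $\beta\le\frac12$. For $0\le t\le h<r_*$, the bound on $K'$ gives
$$(\log\psi)'(t)\le\beta r_*-\beta t\,\frac{2\sigma^2+\delta^2}{\delta^2}\le\frac{r_*-t}2,$$
$$\log\frac{\psi(t)}{\psi(-t)}=K\Big(\frac{r_*}{\sigma^2}+\frac t{\delta^2}\Big)-K\Big(\Big|\frac{r_*}{\sigma^2}-\frac t{\delta^2}\Big|\Big)\le2\beta r_*t\le r_*t.$$
Set $\psi_*(t)=e^{-(t-r_*)^2/4}$ and $\eta=\psi/\psi_*$. These two bounds say that $\eta$ is nonincreasing on $[0,h]$ and that $\eta(-t)\ge\eta(t)$ there.

Let $P(t)=\Phi(t-r_*)$, and let $\bar P$ be its $\psi_*$-weighted mean on $[-h,h]$. The substitution $p=P(t)$ shows that $\bar P=u-\gamma(u,\Delta)$. The $\psi_*$-weighted mean of the two values $P(t)$ and $P(-t)$ is
$$\frac{P(t)+P(-t)}2+\frac{P(t)-P(-t)}2\tanh\frac{r_*t}2,$$
which increases in $t\ge0$ by (F1). Hence $\bar P\ge P(0)$. For the same reason,
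$$\chi(t)=(\bar P-P(t))\psi_*(t)+(\bar P-P(-t))\psi_*(-t)$$
changes sign once on $[0,h]$, from positive to negative, at some $t_0$. Its integral over $[0,h]$ is zero. Using $\bar P\ge P(-t)$ for $t\ge0$, we obtain
$$\int_{-h}^h(\bar P-P)\,\psi\,dt\ge\int_0^h\eta\chi\,dt\ge\eta(t_0)\int_0^h\chi\,dt=0.$$
So the mean of $M(r_*)$ is at most $\bar P$, which proves (c).

*Statement (d).* We first reduce to $u=\frac14$. Fix $\xi=\Delta/u\in(0,1)$. The elasticity of $I$,
$$e(p)=\frac{pI'(p)}{I(p)}=\int_0^\infty\exp\Big(-t-\frac{t^2}{2\Phi^{-1}(p)^2}\Big)dt,$$
is decreasing on $(0,\frac12)$. Now $1-\gamma/u$ is the mean of the density proportional to $I(us)^{-1/2}$ on $s\in[1-\xi,1+\xi]$. The derivative $\partial_u\log I(us)^{-1/2}=-e(us)/(2u)$ increases in $s$. So this mean increases in $u$, and $\gamma/u$ decreases in $u$.

On the other hand, $\varepsilon/u=2(1-\sqrt\kappa)^2/e(u)$, and $I''=-1/I$ gives
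$$1-\kappa=\frac12\int_{-\xi}^{\xi}(\xi-|t|)\,\frac{u}{I(u)}\,\frac{u}{I(u(1+t))}\,dt.$$
This increases in $u$ by (F2). Hence $\varepsilon/u$ increases in $u$, and it suffices to treat $u=\frac14$. There $z\approx0.67449$ and $I(u)\approx0.31778$. We drop $u$ from the notation for $\gamma$ and $\varepsilon$.

Write $I_\pm=I(u\pm t)$. Then $\gamma(\Delta)$ is the mean over $t\in[0,\Delta]$, with weight $I_-^{-1/2}+I_+^{-1/2}$, of
$$t\,\frac{\sqrt{I_+}-\sqrt{I_-}}{\sqrt{I_+}+\sqrt{I_-}}=\frac{t\,(I_+-I_-)}{(\sqrt{I_+}+\sqrt{I_-})^2}\ge\frac{zt^2}{2I(u)},$$
where the inequality uses (F2). The left side increases in $t$, so $\gamma$ increases in $\Delta$. The weight also increases in $t$, because $I^{-1/2}$ is convex. Chebyshev's integral inequality then gives
$$\gamma(\Delta)\ge\frac{z\Delta^2}{6I(u)}>0.35\,\Delta^2.$$

Next, $\sqrt{I(u)}-\sqrt{q_*}$ is a nonnegative convex function of $\Delta$ that vanishes at zero. Hence both $\varepsilon(\Delta)/\Delta^2$ and $\varepsilon(\Delta)$ are nondecreasing.

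The rest follows from the evaluations in Table A.1. In the table, $\gamma=\frac14-U_1/U_0$, where $U_1$ and $U_0$ are the integrals of $\Phi(v)e^{-v^2/4}$ and $e^{-v^2/4}$ from $\Phi^{-1}(\frac14-\Delta)$ to $\Phi^{-1}(\frac14+\Delta)$.

**Table A.1.** Values at $u=1/4$, with $\gamma$ Rounded Down and $\varepsilon$ Rounded Up

| $\Delta$ | $U_1$ | $U_0$ | $\gamma(\Delta)$ | $\varepsilon(\Delta)$ |
|---|---|---|---|---|
| 0.200 | 0.27986 | 1.21307 | 0.0192 | 0.0123 |
| 0.215 | 0.30046 | 1.32996 | 0.0240 | 0.0174 |
| 0.225 | 0.31408 | 1.41594 | 0.0281 | 0.0219 |
| 0.235 | 0.32755 | 1.51345 | 0.0335 | 0.0277 |
| 0.242 | 0.33686 | 1.59554 | 0.0388 | 0.0328 |
| 0.246 | 0.34210 | 1.65475 | 0.0432 | 0.0363 |
| 0.250 | | | | 0.0407 |

For $\Delta\le0.2$, we have $\varepsilon(\Delta)\le(0.0123/0.04)\Delta^2<0.35\,\Delta^2<\gamma(\Delta)$. For larger $\Delta$, note that $\gamma$ in each row exceeds $\varepsilon$ in the next row. Both functions are nondecreasing, so $\gamma>\varepsilon$ on the whole interval between any two consecutive rows. □

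**Proof of Proposition 5.** The first inequality in (3) is Proposition 1. For the others, Proposition 2 shows that it is enough to prove that
$$\Gamma=E[\phi_\sigma(r-\zeta)\,\dot r]$$
is positive for all $\theta\in[0,2/N]$.

*Case (a).* Proposition 3 covers the step with $N=3$. For $N\ge4$, fix $h$ and integrate over the interior points. The four statements of Proposition 4 give
$$\int g_x(r)\,\dot r\,dx\ \ge\ \int g_x(r_*)\,\frac{S-\varepsilon}{I(u)}\,dx\ \ge\ \frac{\gamma-\varepsilon}{I(u)}\int g_x(r_*)\,dx\ >\ 0.$$
By (1), $\Gamma$ is a positive multiple of the integral of the left side over $h>0$. Thus $\Gamma>0$.

*Case (b).* All constants below depend only on $(u,\sigma,\delta)$. We first show that there are $c_0,h_0>0$ such that, for all $k$, $j$, and $\theta\le2/N$,
$$E[\phi_\sigma(r-\zeta)\,\dot r\mid h]\ge c_0h^2\qquad\text{for }0<h\le h_0.\tag{6}$$

Take $h\le1$. Let $a_1$ and $a_2$ be the mean and mean square of the interior points, so that $\tilde x=(1-\theta)a_1$. Since $|r-z|\le h$, Taylor's theorem gives
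$$r=z+\tilde x+O(h^2),\qquad f(r)=\phi(r)\,[1+z\tilde x+O(h^2)],$$
$$Q(r)-M(r)=\phi(r)\,\big[-a_1+\tfrac z2(h^2-a_2)+O(h^3)\big].$$
Dividing, and dropping the nonnegative term $za_1\tilde x$, we get $\dot r\ge-a_1+\frac z2(h^2-a_2)-O(h^3)$.

Let $\ell_x(\rho)=E[\phi_\sigma(\rho-\zeta)\mid x]$, which is $g_x$ normalized to a density in $\rho$. It inherits the upper bound and Lipschitz constant of $\phi_\sigma$. Hence
$$\ell_x(r)\,\dot r\ge-a_1\ell_x(z+\tilde x)+\tfrac z2\,\ell_x(r)(h^2-a_2)-O(h^3).\tag{7}$$

Given $h$, the shapes $x$ and $-x$ have the same distribution. Summed over these two shapes, the first term on the right of (7) equals
$$a_1[\ell_x(\tilde x-z)-\ell_x(\tilde x+z)].$$
We may label the pair so that $a_1\ge0$. This sum is then nonnegative by (4) and Lemma 1.

For the second term, the density of $\zeta$ given $x$ has the form $e^{-V}$ with $V''\ge1/\delta^2$. Its mode $\zeta_0$ lies between 0 and $\bar x$. Integration by parts gives
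$$1=E[(\zeta-\zeta_0)V'(\zeta)\mid x]\ge E[(\zeta-\zeta_0)^2\mid x]/\delta^2.$$
So $E[(r-\zeta)^2\mid x]$ is bounded, and Jensen's inequality bounds $\ell_x(r)$ below by a positive constant.

Given $h$ alone, an interior point's density is the restriction to $[-h,h]$ of a convolution of even log-concave functions. It is therefore even and nonincreasing in $|t|$, which implies $E[a_2\mid h]\le h^2/3$. Taking expectations in (7) now proves (6).

Suppose (b) fails. Then $\Gamma\le0$ along some sequence of triples $(k,j,\theta)$ with $k\to\infty$. Pass to a subsequence on which $N/k\to\nu\in[0,1]$.

First let $\nu=0$. The event $h>h_0$ requires at least $j+1$ private errors above $h_0$, or at least $j+1$ below $-h_0$. Since $j/k\to\frac12$, the binomial tail bound gives $\Pr(h>h_0)\le2e^{-c_1k}$ for some $c_1>0$ and all large $k$. A union bound over pairs of errors gives $\Pr(h<k^{-3})=O(1/k)$. By (6) and the lower bound on $\dot r$,
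$$\Gamma\ge c_0k^{-6}(1-o(1))-O(e^{-c_1k}),$$
which is eventually positive. This is a contradiction.

Now let $\nu>0$, so that $\theta\to0$. Put $b=\delta\Phi^{-1}((1+\nu)/2)\in(0,\infty]$, and take all private errors from a single infinite sequence. By the Glivenko-Cantelli theorem, almost surely the extreme retained errors tend to $\pm b$. Likewise, the empirical distribution of the interior errors tends to the distribution of $X_1$ given $|X_1|\le b$.

It follows that $r-\zeta$ tends to the solution $R$ of
$$E[\Phi(X_1-R)\mid |X_1|\le b]=u,$$
and $R>0$ because $u<\frac12$. Also $M(r)\to u$, and $f(r)$ has a positive limit. By (F1) and symmetry,
$$Q(r)\to\tfrac12[\Phi(b-R)+\Phi(-b-R)]>u.$$
Thus $\phi_\sigma(r-\zeta)\dot r$ converges almost surely to a positive constant. It is uniformly bounded below, so Fatou's lemma gives $\liminf\Gamma>0$. This is again a contradiction. □

**Proof of Corollary 1.** The claims about calibration errors and the uniqueness of $j^*$ follow from (3). For $j=j^*$, the values $T_\theta(\rho)$ with $0\le\theta\le2/N$ are the mixtures of $\hat F_{j^*}(y)$ and $\hat F_{j^*+1}(y)$. By (5) and dominated convergence, their hit rate is continuous in $\theta$. The intermediate value theorem completes the proof. □
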